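# Exact Error Exponents for Annealed Random Search and Multistart-Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated annealing with uniform proposals on a compact subset of $\mathbb R^d$ converges in probability whenever the temperature $T(t)$ tends to zero. We determine how fast, in continuous time and on a connected domain with dense interior. For every continuous objective, every deterministic measurable schedule tending to zero, and all but countably many tolerances in the range of the objective, minus the logarithm of the error probability is asymptotic to the value of an explicit one-dimensional minimization problem. At a regular level, a nonincreasing schedule matches pure random search up to a constant factor if and only if $\int^\infty tT(t)^2dt<\infty$. When level sets are null, we also find the exponent of every nonincreasing schedule for positive continuous proposal densities. This is done both without local searches and with sufficiently fast gradient searches on a Morse function.

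**Key Words:** Simulated Annealing, Random Search, Multistart, Large Deviations.

## 1 Introduction

Simulated annealing, introduced by Kirkpatrick et al. [1], minimizes a function $V$ by running the algorithm of Metropolis et al. [2] at a temperature $T(t)$ which tends to zero. With the normalization $\min V=0$, its performance is measured by the error probability

$$\Gamma_t(\delta)=P(V(X_t)>\delta),\qquad \delta>0. \tag{1}$$

When the moves are local, convergence generally requires logarithmically slow cooling (Hajek [3]). Rates in that regime were obtained by Chiang and Chow [4] and Catoni [5] for finite sets, and by Márquez [6] and Tang and Zhou [7] for diffusions.

Global moves behave differently. Piccioni [8, Theorem 1] proved that if proposals are uniform on a compact set $K$ and arrive at Poisson times, then $\Gamma_t(\delta)\to0$ for every schedule tending to zero. Bélisle [9] proved a discrete-time theorem of the same kind for proposal densities bounded away from zero; see also Locatelli [10]. Gerber and Bornn [11] obtained almost sure convergence when $\sum T_n\log n<\infty$. Upper bounds on the error for suitably designed algorithms on continuous domains were given by Rubenthaler et al. [12] and Lecchini-Visintini et al. [13].

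The exact rates that we know of for uniform proposals concern constant temperatures. A positive one gives the independence sampler, analyzed by Liu [14], Smith and Tierney [15] and Wang [16]. Temperature zero gives pure random search, whose error probability is

$$\Gamma^0_t(\delta)=(1-F(\delta))e^{-tF(\delta)}, \tag{2}$$

where $F(v)$ is the normalized volume of $\{V\le v\}$.

In Section 2 we replace the conclusion of Piccioni's theorem by an equivalence $-\log\Gamma_t(\delta)\sim I_t(\delta)$, with $I_t$ explicit in terms of $F$ and $T$. We need $K$ to be connected and $\delta\in(0,\max V)$ to be a continuity point of $F$. The function $V$ is only continuous, and $T$ need not be monotone, continuous or positive.

In Section 3 we compute the correction to (2) for schedules below a critical one, $c_*/t$, assuming that $F$ has a positive continuous derivative near $\delta$.

Section 4 treats the multistart-annealing algorithm of [8], whose rate and optimal schedule were left open there, and allows the proposals to depend on the current point. Assuming null level sets, we express the exponent through the decay rate of a deterministic integral, when this rate exists. We evaluate it when there is no local search, and for sufficiently fast gradient flows of Morse functions which leave $K$ invariant.

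Throughout, time is continuous, schedules are deterministic, and the starting point is uniform.

## 2 Rate Analysis of Annealed Random Search

Let $K\subset\mathbb R^d$ be compact and connected, with dense interior and Lebesgue measure $m(K)=1$. Let $V$ be continuous on $K$, with minimum $0$ and maximum $V^*>0$. Then $F(v)=m(V\le v)$ is strictly increasing on $[0,V^*]$.

A *schedule* is a measurable map $T:[0,\infty)\to[0,\infty)$ with $T(t)\to0$. We set $e^{-h/0}=0$ for $h>0$. The letter $C$ denotes positive constants independent of $t$.

The point $X_0$ is uniform on $K$. At each time $s$ of a unit Poisson process, a uniform point $Y$ and a standard exponential variable $\mathcal E$ are drawn independently, and the process moves to $Y$ if and only if

$$V(Y)\le V(X_{s-})+T(s)\mathcal E. \tag{3}$$

This is the algorithm (6)-(7) of [8].

To be above $\delta$ at time $t$, the process must avoid good proposals or accept bad ones. We assign a cost to each of these, in the spirit of the action functionals of Freidlin and Wentzell [17]. For $t\ge1$ put $n=\lfloor t\rfloor$, $t_k=t-n+k$ and $J_k=(t_{k-1},t_k]$. The cost of climbing by $h$ during $J_k$ is

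$$\kappa_k(h)=-\log\int_{J_k}e^{-h/T(s)}ds\quad(h>0),\qquad \kappa_k(0)=0. \tag{4}$$

It is nondecreasing in $h$ and lies between $h/\sup_{J_k}T$ and $h/\inf_{J_k}T$. Jensen's inequality gives

$$\kappa_k(ah)\le a\,\kappa_k(h),\qquad a\ge1, \tag{5}$$

so $\kappa_k$ is also subadditive.

A *running cost* is a bounded nondecreasing function $L$ on $[0,\infty)$ with $L(0)=0$ and $L(v)>0$ for $v>0$. For such $L$ define

$$I^L_t(\delta)=\inf\Big\{\sum_{k=1}^n\big[L(v_{k-1})+\kappa_k(v_k-v_{k-1})\big]:\ 0\le v_0\le\dots\le v_n=\delta\Big\}. \tag{6}$$

This is finite and nondecreasing in $\delta$. We omit the superscript when $L(v)=F(v)$ for all $v>0$.

**THEOREM 1.** Let $0<\delta<V^*$ and $m(V=\delta)=0$. For every schedule $T$ we have $I_t(\delta)\to\infty$ and

$$\lim_{t\to\infty}\frac{-\log\Gamma_t(\delta)}{I_t(\delta)}=1. \tag{7}$$

*Proof.* The first two steps are written for a general running cost $L$, for use in Section 4.

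*Step 1: properties of the cost.* Fix an integer $N<n$. A path with $v_{n-N}\ge\delta/2$ costs at least $NL(\delta/2)$. Any other path costs at least $\delta/(2\sup_{s>t-N}T(s))$. Hence

$$I^L_t(\delta)\to\infty\quad\text{for every }\delta>0. \tag{8}$$

Next, if $L$ is continuous at $\delta$, then for every $\varepsilon>0$ there is $\eta>0$ such that

$$I^L_t(\delta+\eta)\le(1+\varepsilon)I^L_t(\delta-\eta),\qquad t\ge1. \tag{9}$$

To see this, choose $\rho\in(0,\delta)$ with $L(\delta+\rho)\le(1+\varepsilon)L(\delta-\rho)$, and $\eta<\rho$ with $\rho+\eta\le(1+\varepsilon)(\rho-\eta)$. Consider the map which fixes $[0,\delta-\rho]$ and stretches $[\delta-\rho,\delta-\eta]$ affinely onto $[\delta-\rho,\delta+\eta]$. By (5), applying it to a path multiplies each term of (6) by at most $1+\varepsilon$.

*Step 2: upper bound.* Call a jump *uphill* if it strictly increases $V$. Besides the uniform start, we use only two properties of the process.

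(A) Between uphill jumps it moves as a homogeneous Markov process $X^0$ along which $V$ does not increase. At time $s$, this motion is interrupted by an uphill jump from $x$ into $dy$ at a rate at most $\bar q\,e^{-(V(y)-V(x))/T(s)}dy$, for a constant $\bar q$.

(B) With a uniform start, $\liminf_{r\to\infty}-r^{-1}\log P(V(X^0_r)>v)\ge L(v)$ for all $v>0$.

In the present case they hold with $\bar q=1$ and $L=F$ on $(0,\infty)$, by (2). We claim that they imply, for $0<\eta<\delta$ and $0<\theta<1$,

$$\Gamma_t(\delta)\le C\exp\{-\theta I^L_t(\delta-\eta)\},\qquad t\ge1. \tag{10}$$

We first define weights for the stretches between uphill jumps. Let $j$ range over the integers with $0<j\eta<\delta$. Put $\gamma=(1-\theta)L(\eta)/2$ and $\lambda_j=\theta L(j\eta)+\gamma$, so that $\lambda_j<L(j\eta)$. Define

$$\Psi(r,w)=\sum_je^{\lambda_jr}1_{\{w>j\eta\}},\qquad \nu_y(dr,dw)=\Psi(r,w)\,P_y(V(X^0_r)\in dw)\,dr,$$

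$$H(y)=\sum_j\sum_{i\ge0}e^{\lambda_j(i+1)}P_y(V(X^0_i)>j\eta).$$

By (B), $H\in L^1(m)$. Since $V(X^0_r)$ is nonincreasing, for all $r\ge0$ and all functions $u\ge0$,

$$E_y\Psi(r,V(X^0_r))\le H(y),\qquad \int u(r)\,\nu_y(dr,dw)\le H(y)\sup_{a\ge0}\int_a^{a+1}u. \tag{11}$$

We next define weights for the jumps. For $s\in J_k$ let $p(s)$ be the Lebesgue measure of $\{s'\in J_k:T(s')\ge T(s)\}$. Then $p(s)e^{-h/T(s)}\le e^{-\kappa_k(h)}$. Moreover $\{s\in J_k:p(s)\le x\}$ has measure at most $x$, so $\int_{J_k}p^{-a}\le1/(1-a)$ for $0<a<1$.

Let $G=p^{-\theta}$ on $(t_0,t]$ and $G=0$ elsewhere, and put $\alpha=\theta^{-1/2}>1$. The integrals of $G$ and $G^\alpha$ over any unit interval are at most $C_1=2/(1-\sqrt\theta)$. If $s\in J_k$, $T(s)\le\tau$ and $h>0$, then

$$e^{-h/T(s)}\le e^{-\theta\kappa_k(h)}\,G(s)\,e^{-(1-\theta)h/\tau}. \tag{12}$$

Consider the positive operator

$$(Mu)(s,y)=\bar q\int\nu_y(dr,dw)\,G(s+r)\int_{V(y')>w}e^{-(1-\theta)(V(y')-w)/\tau}\,u(s+r,y')\,dy'.$$

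The function $\varepsilon_\tau(w)=\bar q\int_{V>w}e^{-(1-\theta)(V-w)/\tau}H\,dm$ is bounded by $\bar q\|H\|_1$ and tends to zero pointwise as $\tau\to0$. Let $\alpha'$ be conjugate to $\alpha$. By Hölder's inequality and (11),

$$MH(s,y)\le H_\tau(y):=(C_1H(y))^{1/\alpha}\Big(\int\varepsilon_\tau(w)^{\alpha'}\nu_y(dr,dw)\Big)^{1/\alpha'}.$$

The function $H_\tau$ is independent of $s$ and $t$, and is bounded by a fixed multiple of $H$. Dominated convergence gives $\|H_\tau\|_1\to0$ as $\tau\to0$. By (11) again, $M^2H\le MH_\tau\le\bar qC_1\|H_\tau\|_1H$. We fix $\tau$ so small that $M^2H\le H/2$, and obtain

$$\sum_{N\ge0}M^NH(s,y)\le CH(y). \tag{13}$$

Choose $s_0\ge1$ with $T\le\tau$ on $[s_0,\infty)$. It suffices to prove (10) for $t>s_0$.

Cut the trajectory on $[0,t]$ at its uphill jumps. On the event $\{V(X_t)>\delta\}$, retain the longest final string of pieces all of which end after $s_0$ and at a level above $\eta$. Let these pieces have starting times $\sigma_1<\dots<\sigma_N$, starting points $y_i$, durations $r_i$ and final levels $W_i$. Put $h_i=V(y_i)-W_{i-1}$ for $i\ge2$, and $h_1=V(y_1)-\eta$. If $\sigma_1>s_0$, the preceding piece ends at a level at most $\eta$, so the jump at $\sigma_1$ has height at least $h_1$.

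Let $w_i=\min(\delta,W_i,\dots,W_N)-\eta$. Then $0<w_1\le\dots\le w_N=\delta-\eta$ and $w_1\le h_1$. Also $w_i-w_{i-1}\le h_i$, because $w_i>w_{i-1}$ forces $w_{i-1}=W_{i-1}-\eta$.

Define a step function $w$ equal to $w_i$ on the $i$-th piece. Before $\sigma_1$, let it equal $0$ if $\sigma_1>s_0$, and $w_1$ otherwise. Taking $v_k=w(t_k)$ in (6) and using subadditivity, we get

$$I^L_t(\delta-\eta)\le s_0L(\delta)+\sum_ir_iL(w_i)+\sum_{\sigma_i>s_0}\kappa_{k(i)}(h_i),$$

where $\sigma_i\in J_{k(i)}$. The interval $[w_i,w_i+\eta)$ contains a point $j\eta$, and $0<j\eta<\min(\delta,W_i)$. Therefore $e^{(\theta L(w_i)+\gamma)r_i}\le\Psi(r_i,W_i)$. On our event it follows that

$$e^{\theta I^L_t(\delta-\eta)}\le Ce^{-\gamma(t-\sigma_1)}\prod_{i=1}^N\Psi(r_i,W_i)\prod_{\sigma_i>s_0}e^{\theta\kappa_{k(i)}(h_i)}. \tag{14}$$

We take expectations in (14), summing over $N$ and over the possible first pieces, and applying the strong Markov property at the uphill jumps.

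- Pieces starting in $[0,s_0]$ have intensity at most $(\delta_0(ds)+\bar q\,ds)\,dy$, where $\delta_0$ is the unit mass at $0$.
- After $s_0$, jumps from $\{V\le\eta\}$ into $\{V>\eta\}$ have intensity at most $\bar qe^{-(V(y)-\eta)/T(s)}ds\,dy$. With their weight in (14), this is at most $\bar qG(s)\,ds\,dy$ by (12).
- By (A), the law of a piece and of the jump ending it is dominated by the law of $X^0$ times the bound on the jump rate, since the probability of no earlier interruption is at most $1$. By (12), each of the first $N-1$ pieces thus contributes at most one application of $M$.
- The last piece contributes at most $H(y_N)$, by (11).

With (13) we conclude that

$$e^{\theta I^L_t(\delta-\eta)}\Gamma_t(\delta)\le C\|H\|_1\Big(1+\bar qs_0+\bar q\int_{s_0}^tG(s)e^{-\gamma(t-s)}ds\Big).$$

The last integral is at most $C_1/(1-e^{-\gamma})$, and (10) is proved.

*Step 3: lower bound.* We return to the algorithm (3) and show that, for $\delta<\delta'<V^*$,

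$$\Gamma_t(\delta)\ge C^{-1}e^{-I_t(\delta')},\qquad t\ge1. \tag{15}$$

Take a path $(v_k)$ of finite cost ending at $\delta'$, with increments $h_k$. Put $\eta=(\delta'-\delta)/2$. Divide $\{1,\dots,n\}$ into blocks from left to right: an index with $h_k>\eta$ is a block by itself, and every other block is as long as possible subject to a total increment at most $\eta$. Two consecutive blocks have total increment above $\eta$, so there are at most $2\delta'/\eta+1$ blocks.

In each block, move the whole increment to an index minimizing $\kappa_k(h_k)/h_k$ among those with $h_k>0$. By (5) this does not increase the total climbing cost. The new path satisfies $v'_k\le v_k+\eta$.

Set $u_k=(v'_k-\eta)^+\le v_k$, $u_{-1}=0$, and $d_k=u_k-u_{k-1}$ for $0\le k\le n$. Then $\sum_{k\ge1}\kappa_k(d_k)\le\sum_{k\ge1}\kappa_k(h_k)$, and at most $B=\lceil2\delta'/\eta\rceil+2$ of the $d_k$ are nonzero.

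Let $\rho=\eta/B$, and let $k_1<\dots<k_l$ be the indices with $d_k>\rho$. Put $b_0=0$ and $b_i=\sum_{j\le i}(d_{k_j}-\rho)$. Then $b_i+\rho\le v_{k_i}$ for $i\ge1$, and $b_l\ge u_n-B\rho=\delta$. Impose the following independent requirements.

- If $k_1=0$, then $V(X_0)\in(b_1,b_1+\rho]$.
- If $k_i\ge1$, then $J_{k_i}$ contains exactly one proposal, and it satisfies $V(Y)\in(b_i,b_i+\rho]$ and $T(s)\mathcal E\ge d_{k_i}$.
- In each remaining $J_k$ with $k>k_1$, no proposal has $V(Y)\le v_{k-1}$.

Since $b_i+\rho-b_{i-1}=d_{k_i}$, induction shows that the $i$-th prescribed point is accepted and that $V$ remains above $b_i$ afterwards. Hence $V(X_t)>\delta$.

As $F$ is strictly increasing, $\mu=\inf_{0\le b\le V^*-\rho}[F(b+\rho)-F(b)]$ is positive. The requirements hold with probability at least

$$(\mu/e)^B\exp\Big\{-\sum_{k\ge1}\kappa_k(d_k)-\sum_{k>k_1}F(v_{k-1})\Big\}.$$

Since $v_{k-1}>0$ for $k>k_1$, the two sums together do not exceed the cost of $(v_k)$. This gives (15).

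Finally, (7) follows from (8), (9), (10) and (15) on letting $\theta\to1$ and $\varepsilon\to0$. □

Steps 1 and 2 do not use connectedness, so (8) and (10) contain Theorem 1 of [8] in its full generality.

The averaging in (4) matters for irregular schedules. For instance, let $T=1/\log k$ on $[k,k+e^{-\sqrt k}]$ for $k\ge2$, and $T=0$ elsewhere. Then $\kappa_k(h)=\sqrt k+O(\log k)$ for large $k$ and $0<h\le\delta$. Considering the last increment of a path gives $-\log\Gamma_t(\delta)\sim\sqrt t$.

For the usual schedules, (6) can be evaluated in closed form. Put

$$R^L_c(\delta)=\inf_{0\le v\le\delta}\Big[L(v)+\frac{\delta-v}{c}\Big],\qquad R^L_0(\delta)=L(\delta),\qquad R^L_\infty(\delta)=0, \tag{16}$$

with the same convention on superscripts.

**THEOREM 2.** Let $\delta$ and $T$ be as in Theorem 1.

a) If $tT(t)\to c\in[0,\infty)$, then $-t^{-1}\log\Gamma_t(\delta)\to R_c(\delta)$.

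b) If $T$ is eventually positive and differentiable, with $(1/T)'\to0$, then $-T(t)\log\Gamma_t(\delta)\to\delta$.

*Proof.* We evaluate $I^L_t(\delta)$ for any running cost $L$.

a) If $\limsup tT(t)<c'<\infty$, there is $k_0$ such that $\kappa_k(h)\ge(k-k_0)h/c'$ for all $k$ and $t$. Since $\sum k(v_k-v_{k-1})=\sum(\delta-v_{k-1})$, we obtain, for every $\delta>0$,

$$I^L_t(\delta)\ge tR^L_{c'}(\delta)-C. \tag{17}$$

As $c'\downarrow c$ we have $R^L_{c'}(\delta)\to R^L_c(\delta)$; for $c=0$ this uses the continuity of $L$ at $\delta$. The matching upper bound comes from the paths $v_0=\dots=v_{n-1}=v$, with $v=\delta$ if $c=0$.

b) Let $\beta=1/T(t)$, so that $\beta\to\infty$ and $\beta=o(t)$. The path $v_0=\dots=v_{n-1}=0$ costs $(1+o(1))\delta\beta$.

Conversely, take a path of cost at most $2\delta\beta$ and $\eta\in(0,\delta)$. Let $j$ be the first index with $v_j>\eta$. Then $(n-j)L(\eta)\le2\delta\beta$. For large $t$ this gives $j\ge1$, and $1/T=(1+o(1))\beta$ on $J_j\cup\dots\cup J_n$. The cost is therefore at least $(1-o(1))(\delta-\eta)\beta$. Thus $I^L_t(\delta)\sim\delta/T(t)$. □

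Part b) covers $1/\log t$ and $t^{-a}$ with $0<a<1$. There the exponent agrees with that of the Boltzmann distribution at temperature $T(t)$. For $T\sim c/t$, the Boltzmann value $\delta/c$ is correct only if $F(v)\ge v/c$ on $(0,\delta]$. It is therefore wrong for every $c>0$ when $F(v)=o(v)$ at zero, as for a unique nondegenerate minimum in dimension $d\ge3$.

We also read from (16) that $R^L_c(\delta)=L(\delta)$ if and only if

$$c\le c^L_*:=\inf_{0\le v<\delta}\frac{\delta-v}{L(\delta)-L(v)}. \tag{18}$$

## 3 Duality and the Pure Random Search

Below the critical constant $c_*$, the exponent no longer separates annealing from pure random search. To compare them we turn the inequality used in the proof of [8, Theorem 1] into an identity. The result is an instance of Siegmund's duality for monotone processes [18].

Let $g_\tau(v)=\int_{V>v}e^{-(V-v)/\tau}dm$. By the lack of memory of $\mathcal E$, the generator $A^\tau$ of (3) at temperature $\tau$ satisfies, for every real $v$,

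$$A^\tau1_{\{V>v\}}=-F(v)1_{\{V>v\}}+g_\tau(v)\,E\big[1_{\{V>v-\tau\mathcal E\}}-1_{\{V>v\}}\big]. \tag{19}$$

Let $Z_s$ run backward in time from $Z_t=0$, increasing by $T(s)\mathcal E$ at rate $g_{T(s)}(\delta-Z_s)$. Integrating (19) against the law of $X_s$ gives a closed equation for $\Gamma_s(\cdot)$. This equation says that $\Gamma_s(\delta-Z_s)\exp\{-\int_s^tF(\delta-Z_u)du\}$ is a bounded martingale as $s$ decreases.

Put $U_s(z)=e^{sF(\delta)}\Gamma_s(\delta-z)$ and $\Delta(z)=F(\delta)-F(\delta-z)$. For every backward stopping time $\zeta\in[0,t]$ we then have

$$(1-F(\delta))\frac{\Gamma_t(\delta)}{\Gamma^0_t(\delta)}=U_t(0)=E\Big[U_\zeta(Z_\zeta)\exp\int_\zeta^t\Delta(Z_s)\,ds\Big]. \tag{20}$$

**THEOREM 3.** Let $0<\delta<V^*$, and let $F$ be $C^1$ near $\delta$ with $f=F'(\delta)>0$, so that $0<c_*\le1/f$.

a) Suppose that $\limsup tT(t)<c_*$. For a fixed sufficiently large $s_1$, put

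$$\Phi(t)=\int_{s_1}^t\frac{f^2sT(s)^2}{1-fsT(s)}\,ds. \tag{21}$$

Then $\log[\Gamma_t(\delta)/\Gamma^0_t(\delta)]$ is bounded if $\Phi$ is bounded, and is asymptotic to $\Phi(t)$ otherwise.

b) For a nonincreasing schedule, $\Gamma_t(\delta)=O(\Gamma^0_t(\delta))$ if and only if $\int^\infty tT(t)^2dt<\infty$.

*Proof.* a) Let $\ell=1/c_*$, and choose $\limsup tT(t)<c<c_*$ and $\ell<\ell_1<\ell_2<1/c$. Take $0<f_-<f<f_+<\ell_2$. There are $\rho\in(0,\delta)$ and an integer $s_0\ge1$ such that, for $0\le z\le\rho$ and $s\ge s_0$,

$$sT(s)\le c,\qquad f_-z\le\Delta(z)\le f_+z,\qquad f_-T(s)\le g_{T(s)}(\delta-z)\le f_+T(s).$$

Increasing $s_0$, we may also assume that

$$U_s(z)\le e^{\ell_1sz},\qquad z\ge\rho,\ s\ge s_0. \tag{22}$$

For $z\ge\delta$ this follows from $F(\delta)\le\ell\delta$. For $0<v<\delta$, (18) gives $R_c(v)\ge F(\delta)-\ell(\delta-v)$. Hence (10) and (17) give $\limsup s^{-1}\log U_s(z)\le\ell z$ for $0<z<\delta$. Since $U_s$ is nondecreasing in $z$, a fine finite grid in $[\rho,\delta]$ yields (22).

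Let $\Pi^\pm$ be Poisson processes on $(s_0,t]\times(0,\infty)$ with intensities $f_\pm e^{-z/T(s)}ds\,dz$. By thinning, we can arrange that as long as $Z$ has not exceeded $\rho$, its jumps $(s_i,z_i)$ with $s_i>s_0$ include the points of $\Pi^-$ and belong to $\Pi^+$. For a function $a\ge0$ with $\sup aT<1$, the exponential formula for Poisson processes reads

$$E\exp\sum_{\Pi^\pm}a(s_i)z_i=\exp\int_{s_0}^t\frac{f_\pm\,a(s)T(s)^2}{1-a(s)T(s)}\,ds. \tag{23}$$

Denote the last integral by $\Phi_\pm(t)$ when $a(s)=f_\pm s$.

For the upper bound, stop (20) when $Z$ first exceeds $\rho$, or at $s_0$ if that is reached first. The event $\{\zeta=s_0\}$ contributes at most $e^{s_0+\Phi_+(t)}$. On $\{j<\zeta\le j+1\}$, with $j\ge s_0$ an integer, we have $Z_\zeta>\rho$. By (22), the variable in (20) is then at most

$$\exp\sum_{s_i\ge\zeta}[f_+(s_i-\zeta)+\ell_1\zeta]z_i\le e^{-(\ell_2-\ell_1)\rho j}\exp\sum_{\Pi^+}a_j(s_i)z_i,$$

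where $a_j(s)=\min\{\ell_2s,\ f_+s+\ell_2(j+1)\}1_{\{s>j\}}$. Since $a_jT\le c\ell_2<1$, the integral in (23) for $a_j$ exceeds $\Phi_+(t)$ by at most $C(j+1)\int_j^\infty T^2$. This is bounded uniformly in $j$. Summing over $j$ gives $U_t(0)\le Ce^{\Phi_+(t)}$.

For the lower bound, take $\zeta=0$ and let $S=\sum_{\Pi^-}z_i$. On $\{S\le\rho\}$, the coupling gives $\int_0^t\Delta(Z_s)ds\ge f_-\sum_{\Pi^-}s_iz_i$. Thus

$$U_t(0)\ge(1-F(\delta))\,e^{\Phi_-(t)}\,\tilde P(S\le\rho),$$

where under $\tilde P$ the intensity of $\Pi^-$ is multiplied by $e^{f_-sz}$. Now

$$\tilde ES=\int_{s_0}^t\frac{f_-T(s)^2}{(1-f_-sT(s))^2}\,ds\le\frac{fc^2}{(1-fc)^2s_0}.$$

If $s_0$ was chosen large enough, Markov's inequality gives $\tilde P(S\le\rho)\ge1/2$.

We have shown that $\Phi_-(t)-C\le\log U_t(0)\le\Phi_+(t)+C$. As $f_\pm\to f$, the integrands of $\Phi_\pm$ differ from that of $\Phi$ by factors tending uniformly to $1$. This proves a).

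b) If $T$ is nonincreasing and the integral converges, then $tT(t)\to0$, and a) applies.

For the converse, note that the level reached after a step (3) is nondecreasing in the previous level and in the temperature. Indeed, if the lower process accepts then so does the higher one, and if it rejects then the proposal lies above it. This is the coupling of [8, Theorem 3], and it shows that $\Gamma_t(\delta)$ is nondecreasing in $T$.

Hence if $\Gamma_t(\delta)=O(\Gamma_t^0(\delta))$ for $T$, the same holds for $\hat T(t)=\min\{T(t),c_*/(2t)\}$. By a), $\int^\infty t\hat T^2dt<\infty$. Since $\hat T$ is nonincreasing, $t\hat T(t)\to0$, and so $\hat T=T$ eventually. □

The hypothesis on $F$ holds if $V$ is $C^1$ and $\{V=\delta\}$ lies in the interior of $K$ and contains no critical point. For $T(t)\sim c/t$ with $0<c<c_*$, the theorem gives

$$\Gamma_t(\delta)=t^{(cf)^2/(1-cf)+o(1)}\,e^{-tF(\delta)}.$$

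## 4 Effect of the Local Searches

We now extend the algorithm in two ways.

- Between jumps the process follows a measurable semiflow $\phi$ on $K$, with $r\mapsto\phi_rx$ continuous and $r\mapsto V(\phi_rx)$ nonincreasing.
- A proposal made from $x$ has density $q(x,\cdot)$, where $q$ is continuous and positive on $K\times K$. This is the kind of kernel used in [9] and [11].

The rule (3) is unchanged, and $\Gamma_t$ now refers to the new process. A gradient flow with $q\equiv1$ gives the multistart-annealing algorithm of [8], which was shown there to perform at least as well as (3). Methods which combine gradient descent with Langevin exploration instead have been analyzed by Dong and Tong [19] and by Kontoyiannis and Meyn [20].

In this section we assume that $m(V=v)=0$ for all $v$. The rate of downhill jumps, $b(x)=\int_{V(y)\le V(x)}q(x,y)dy\le1$, is then continuous. For $v>0$ put

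$$\chi_v(r,y)=1_{\{V(\phi_ry)>v\}}\exp\Big\{-\int_0^rb(\phi_uy)\,du\Big\},\qquad Q_v(r)=\int_K\chi_v(r,y)\,dy,$$

$$\Lambda(v)=\liminf_{r\to\infty}-r^{-1}\log Q_v(r), \tag{24}$$

and let $\Lambda(0)=0$. The function $\Lambda$ is nondecreasing, and $\Lambda\ge(\min q)F$.

**THEOREM 4.** Let $0<\delta<V^*$. Suppose that $\Lambda$ is finite and continuous at $\delta$, and that (24) is a limit for a dense set of $v$ in $(0,\delta')$, for some $\delta'>\delta$. Then for every schedule, with $c=\limsup tT(t)\in[0,\infty]$,

$$R^\Lambda_c(\delta)\le\liminf_{t\to\infty}\frac{-\log\Gamma_t(\delta)}t\le\limsup_{t\to\infty}\frac{-\log\Gamma_t(\delta)}t\le\Lambda(\delta). \tag{25}$$

The first inequality is an equality if $T$ is nonincreasing. If $tT(t)\to c$, the limit exists and equals $R^\Lambda_c(\delta)$. Part b) of Theorem 2 also remains true.

*Proof.* Property (A) holds with $\bar q=\max q$, where $X^0$ is the process at temperature zero.

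To check (B), let $0<\lambda<\Lambda(v)$ and $h(y)=\sum_{i\ge0}e^{\lambda(i+1)}\chi_v(i,y)$. This function is integrable. Since $\chi_v$ is nonincreasing in $r$, $h(y)$ bounds both the supremum and the integral over $r$ of $e^{\lambda r}\chi_v(r,y)$. The starting point and the successive landing points of $X^0$ have nonincreasing levels. Summing over their number $N$ gives

$$e^{\lambda r}P(V(X^0_r)>v)\le\sum_{N\ge1}\bar q^{N-1}\int_{V(y_1)\ge\dots\ge V(y_N)}\prod_ih(y_i)\,dy_i=\sum_{N\ge1}\frac{\bar q^{N-1}\|h\|_1^N}{N!}<\infty.$$

The equality holds because level sets are null. So (B) holds with $L=\min\{\Lambda,\Lambda(\delta)+1\}$.

By (8), (9) and (10), $-\log\Gamma_t(\delta)\ge(1-o(1))I^L_t(\delta)$. The estimates of $I^L_t$ in the proof of Theorem 2 now give the first inequality in (25), and also $\liminf-T(t)\log\Gamma_t(\delta)\ge\delta$ in case b).

We turn to lower bounds on $\Gamma_t$. The rate of uphill jumps at time $s$ is at most $\bar q\sup_vE[F(v+T(s)\mathcal E)-F(v)]$. This tends to zero, because $F$ is uniformly continuous. Considering trajectories without jumps, we get

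$$\inf_{s\le t}\Gamma_s(v)\ge e^{-o(t)}Q_v(t). \tag{26}$$

Letting $v\downarrow\delta$ in the dense set gives the last inequality in (25). This also settles the case $c=0$.

Given $\eta>0$, there are $r_0\in(0,1)$ and a set of positive measure on which $\delta<V(\phi_{r_0}y)\le V(y)<\delta+\eta$. Suppose that the last proposal before $t$ occurs after $t-r_0$, falls in this set, and is accepted. Then $V(X_t)>\delta$. For $0\le v\le\delta$ it follows that

$$\Gamma_t(\delta)\ge C^{-1}\inf_{s\le t}P(V(X_s)\ge v)\,\exp\Big\{-\frac{\delta+\eta-v}{\inf_{J_n}T}\Big\}. \tag{27}$$

The choice $v=0$ completes case b).

If $tT(t)\to c$, then $t\inf_{J_n}T\to c$. If $T$ is nonincreasing, the same holds along a sequence realizing the upper limit. For $c>0$, (26) and (27) bound the upper limit of $-t^{-1}\log\Gamma_t(\delta)$ along these times by $\Lambda(v)+(\delta+\eta-v)/c$. This holds for $v=0$ and for $v\le\delta$ in the dense set. Since $\Lambda$ is nondecreasing, these values of $v$ suffice for the infimum in (16). Letting $\eta\to0$ finishes the proof. □

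Under these hypotheses, $\Lambda(\delta)$ is the best exponent available to any schedule. A nonincreasing schedule attains it exactly when $\limsup tT(t)\le c^\Lambda_*$. It remains to compute $\Lambda$.

**THEOREM 5.** a) If there is no local search, then for $0<v<V^*$, (24) is a limit and $\Lambda(v)=\inf\{b(x):V(x)>v\}$.

b) Let $V$ be $C^2$ near $K$, let its critical points in $K$ be interior and nondegenerate, and let $K$ be forward invariant under $-\nabla V$. There is $a_0$, depending only on $V$ and $K$, with the following property. If $\phi$ is the flow of $-a\nabla V$ with $a\ge a_0$, then (24) is a limit and

$$\Lambda(v)=\min\{b(z):\ z\text{ a local minimum point},\ V(z)>v\} \tag{28}$$

for every $v>0$ which is below the highest local minimum value and is not itself such a value.

*Proof.* a) Here $Q_v(r)=\int_{V>v}e^{-rb}dm$. The claim follows because $b$ is continuous and nonempty relatively open subsets of $K$ have positive measure.

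b) Let $\psi$ be the flow of $-\nabla V$, and let $\mu$ be the least modulus of an eigenvalue of the Hessian at a critical point. Surround the critical points $z$ by disjoint closed balls $B_z\subset K$ of radius $\rho$, on which $\|\nabla^2V-\nabla^2V(z)\|\le\mu/2$. If $z$ is a local minimum point, then $B_z$ is forward invariant and is attracted uniformly to $z$. Let $\omega(y)$ be the time at which the $\psi$-orbit of $y$ enters the ball of some local minimum point. We show that $\omega$ has an exponential tail.

Let $z$ be any other critical point, and let $N_z(r)$ be the set of points whose orbits stay in $B_z$ during $[0,r]$. Split the difference $\xi$ of two such orbits into components $\xi_-,\xi_+$ along the negative and positive eigenspaces of $\nabla^2V(z)$. The choice of $B_z$ gives

$$\frac{d}{ds}\big(|\xi_-|^2-|\xi_+|^2\big)\ge\mu|\xi|^2\ge\mu\big(|\xi_-|^2-|\xi_+|^2\big).$$

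If $\xi_+(0)=0$, it follows that $|\xi(0)|\le2\rho e^{-\mu r/2}$. Fubini's theorem then gives $m(N_z(r))\le Ce^{-\mu r/2}$.

Let $\gamma>0$ be a lower bound for $|\nabla V|$ outside the concentric balls of radius $\rho/2$, and put $\varepsilon_0=\min(\gamma^2,\gamma\rho/2)$. Consider an orbit segment of duration at least $1$ on which $V$ drops by less than $\varepsilon_0$. It must meet one of the smaller balls, and it cannot cross the surrounding annulus. So it lies in a single $B_z$.

Fix an integer $l>V^*/\varepsilon_0$, and put $D=\max_K|\operatorname{tr}\nabla^2V|$ and $A=2+2(D+1)/\mu$. Suppose that $\omega(y)>r\ge A^l$. On one of the $l$ intervals $[s,As]$, with $s=rA^{-j}$ and $1\le j\le l$, the drop of $V$ is less than $\varepsilon_0$. For this $s$ we have $\psi_sy\in N_z((A-1)s)$, for some critical point $z$ which is not a local minimum point.

By Liouville's formula, the Jacobian of $\psi_s$ is at least $e^{-Ds}$. For given $j$ and $z$, the set of such $y$ therefore has measure at most $Ce^{Ds-\mu(A-1)s/2}\le Ce^{-s}$. Hence $m(\omega>r)\le C\exp(-rA^{-l})$, and $\int e^{\omega/a}dm<\infty$ for $a\ge a_0:=2A^l$.

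Let $\lambda>0$ be smaller than the right side of (28), so that $\lambda<1$. The $\phi$-orbit of almost every $y$ enters the ball of a local minimum point $z$ at time $\omega(y)/a$. After a further bounded time it is below $v$ if $V(z)<v$, and it stays in $\{b\ge\lambda\}$ if $V(z)>v$. In both cases $\chi_v(r,y)\le Ce^{-\lambda(r-\omega(y)/a)}$ for all $r$. Integration gives $Q_v(r)\le Ce^{-\lambda r}$.

Conversely, let $z$ attain the minimum in (28). Orbits starting in $B_z$ remain above $v$, and $b$ converges to $b(z)$ uniformly along them. Thus $Q_v(r)\ge e^{-(b(z)+o(1))r}$. □

Theorem 4 therefore applies to all but countably many $\delta\in(0,V^*)$ in case a), and to every level covered by (28) in case b).

Consider finally the algorithm of [8], with $q\equiv1$, in case b). Suppose that there is a non-global local minimum, and let $0=e_0<e_1<\cdots$ be the local minimum values. For $e_{i-1}<\delta<e_i$ and $tT(t)\to c\in(0,\infty)$, we obtain

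$$\lim_{t\to\infty}\frac{-\log\Gamma_t(\delta)}t=\min\Big\{F(e_i),\ \min_{0\le j<i}\Big[F(e_j)+\frac{\delta-e_j}c\Big]\Big\}. \tag{29}$$

For $\delta<e_1$ this equals $\min\{F(e_1),\delta/c\}$. The local searches thus raise the best exponent from $F(\delta)$, which vanishes as $\delta\to0$, to $F(e_1)$, which does not depend on the accuracy required. A nonincreasing schedule attains this exponent if and only if $\limsup tT(t)\le\delta/F(e_1)$. It does so for all $\delta\in(0,e_1)$ at once if and only if $tT(t)\to0$.
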